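# Semi-supervised Inference with Chosen Labels: Exact Calibration and Exponential Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of a population mean when $p$ covariates are recorded on many units and the statistician chooses the $n$ units to be labeled. No model relates the response to the covariates, and the covariates need only have a finite mean. For every $n>p$, we show that there is a randomized choice of units and nonnegative weights with three properties. It reproduces the covariate means exactly, it is unbiased for every response, and it obeys the Bernstein inequality of an independent sample of size $(n-p)/10$. The estimator therefore concentrates like an oracle that knows the best regression slopes. The order $n-p$ cannot be improved by any procedure.

The same design satisfies the uniform-entropy maximal inequality at rate $(n-p)^{-1/2}$. A second design satisfies the full Chernoff bound of an independent sample of size $n-(p+1)\log\{en/(p+1)\}$. When $p=o(n)$, exact calibration thus costs a vanishing fraction of the labels at all confidence levels simultaneously.

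*MSC:* Primary 62D05, 60E15; secondary 62C20, 65C05.

*Keywords:* balanced sampling, calibration, confidence interval, control variates, semi-supervised inference.

## 1. Introduction

Covariates are often much cheaper than responses, and a large unlabeled sample can sharpen inference from a small labeled one. Zhang, Brown and Cai (2019) developed an assumption-lean theory of this gain for a population mean. Later work allows high-dimensional and black-box predictors; see Zhang and Bradic (2022) and Angelopoulos et al. (2023).

Let $(X,Y)\sim P$ with $X\in\mathbb R^p$, and write $\mu=\mathbb EX$ and $\theta=\mathbb EY$. In the **ideal semi-supervised setting** the marginal law $P_X$ is known. In the **ordinary semi-supervised setting** covariates are observed on $n+m$ independent units, of which $n$ are labeled.

Let $\tau^2$ be the residual variance of the best linear predictor of $Y$. Zhang, Brown and Cai showed that, in the ideal setting, least squares adjustment is asymptotically normal with variance $\tau^2/n$. This is the variance of an oracle that knows the slopes. Their theorem needs moment conditions and $p=o(\sqrt n)$. They suggested that the gain largely persists in moderate samples, and that the framework could be joined with survey sampling and Monte Carlo integration.

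In both of those fields one decides where to observe the response. We use that freedom and consider

$$
\hat\theta=\sum_{i=1}^nW_iY_i,\qquad W_i\ge0,\quad \sum_{i=1}^nW_i=1,\quad \sum_{i=1}^nW_iX_i=\mu. \tag{1.1}
$$

The last condition removes every linear function of $X$ from the error, so no slope has to be estimated. It also imposes $p$ exact constraints on $n$ observations and makes them strongly dependent. The question is whether the exponential inequalities behind finite-sample inference survive this dependence.

We show that they do, for every covariate distribution and every $n>p$. There is a design satisfying (1.1) that obeys Bernstein's inequality and the standard maximal inequality with an effective sample size of order $n-p$ (Theorems 1 and 2). This order is optimal (Proposition 1). Another design obeys the full Chernoff bound, with effective size $(1-o(1))n$ when $p=o(n)$ (Theorem 3).

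Condition (1.1) is familiar in the survey literature from calibration (Deville and Särndal, 1992) and balanced sampling (Deville and Tillé, 2004). Exponential inequalities are available for particular designs, such as rejective sampling (Bertail and Clémençon, 2019). In numerical integration, Richter (1957) and Tchakaloff (1957) showed that (1.1) can be met with $p+1$ points. Randomized positive rules are studied by Hayakawa, Oberhauser and Lyons (2022), Bělík, Narayan and Turnage (2026), and Neumayer, Schäfer and Ullrich (2026).

Active regression also chooses the labeled units without assuming a model (Chen and Price, 2019; Dereziński, Warmuth and Hsu, 2022; Dolbeault and Chkifa, 2023). Followed by independent sampling of the residual, it gives variance $(1+o(1))\tau^2/n$ when $p=o(n)$, with weights of both signs. Zrnic and Candès (2024) choose labels with the help of a given predictor.

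The closest earlier result we know is that of Bansal (2019), who proved Bernstein-type bounds for randomized rounding under linear constraints. His variance is inflated by $O(1/\eta)$ when the constraints leave a fraction $\eta$ of the dimensions free. In our problem this loses a constant factor for small $p$, and a factor of order $n/(n-p)$ as $p$ approaches $n$. Theorem 3 removes the first loss and Theorem 1 removes the second. Related work obtains sub-Gaussian designs with approximate balance (Harshaw et al., 2024), or with exact constraints that have an exchange structure (Ercan, 2026).

Our proofs borrow several ideas. Partial coloring guided by exponential potentials comes from Lovett and Meka (2015) and Levy, Ramadas and Rothvoss (2017). Moving orthogonally to the current point comes from Bansal, Dadush and Garg (2019). The minimax passage from points to distributions follows Dadush et al. (2019). Our halving step is a sub-Gaussian relative of the theorem of Dobbins (2015), by which a point of a polytope is an average of points on faces of low dimension.

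The results have two limits. They require chosen labels and are false for randomly labeled units (Remark 2). They also prove existence of the designs without giving a polynomial-time sampler.

Section 2 presents the designs for the two settings and a confidence interval. Section 3 gives lower bounds and the sharper design. Section 4 treats surveys and Monte Carlo integration, and Section 5 contains the proofs.

## 2. Procedures

### 2.1. Calibrated Designs

Throughout, $\mathbb E\|X\|<\infty$, $d=p+1$ and $n\ge d$. The letters $C$ and $c$ denote positive universal constants.

A *design* is a random list $(X_i,W_i)_{i\le n}$, with nonnegative weights summing to one, drawn before any label is seen. Given the design, the labels are independent with $Y_i\sim P(\cdot\mid X_i)$. Write

$$
\hat Pf=\sum_{i=1}^nW_if(X_i,Y_i),\qquad Pf=\mathbb Ef(X,Y).
$$

The design is *unbiased* if $\mathbb E\hat Pf=Pf$ for every integrable $f$. It is *calibrated* if $\sum_iW_iX_i=\mu$ almost surely. In statements about $\hat P$, the label may take values in any standard Borel space.

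For real $Y$ and $b\in\mathbb R^p$, put

$$
\delta_b=Y-\theta-b^\top(X-\mu),\qquad \tau_b^2=\mathbb E\delta_b^2 .
$$

When second moments are finite, the population least squares slope gives $\tau_b=\tau$. A calibrated design satisfies

$$
\hat\theta-\theta=\hat P\delta_b\qquad\text{for every } b. \tag{2.1}
$$

For a class $\mathcal F$ with envelope $F$, let

$$
J(\mathcal F)=\int_0^1\sup_Q\sqrt{1+\log \mathcal N\big(\varepsilon\|F\|_{Q,2},\mathcal F,L_2(Q)\big)}\,d\varepsilon .
$$

Here $\mathcal N$ is the covering number and $Q$ ranges over finitely supported probability measures with $\|F\|_{Q,2}>0$.

### 2.2. The Ideal Semi-supervised Setting

**Theorem 1 (Concentration under exact calibration).** *Let $n\ge p+1$ and $k=(n-p)/10$. There is a calibrated unbiased design, depending only on $P_X$ and $n$, such that the following hold for every conditional law of $Y$ given $X$.*

*(i) If $Pf^2<\infty$ and $f\le B$ with $B\ge0$, then for $\lambda\ge0$ with $\lambda B<2k$,*

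$$
\log\mathbb E\exp\{\lambda(\hat Pf-Pf)\}\le\frac{\lambda^2Pf^2}{2k-\lambda B}. \tag{2.2}
$$

*(ii) For every countable class $\mathcal F$ with square-integrable envelope $F$,*

$$
\mathbb E\sup_{f\in\mathcal F}|\hat Pf-Pf|\le \frac{C\,J(\mathcal F)\,\|F\|_{P,2}}{\sqrt{n-p}}. \tag{2.3}
$$

The usual inversion of (2.2) (Boucheron, Lugosi and Massart, 2013, Section 2.4) gives

$$
\mathbb P\Big\{\hat Pf-Pf>\sqrt{2tPf^2/k}+Bt/(2k)\Big\}\le e^{-t}. \tag{2.4}
$$

Applying this to $\pm\delta_b$ and using (2.1) yields an oracle inequality.

**Corollary 1.** *For every $t>0$, with probability at least $1-2e^{-t}$,*

$$
|\hat\theta-\theta|\le\inf_{b\in\mathbb R^p}\Big\{\tau_b\sqrt{\frac{2t}{k}}+\frac{\|\delta_b\|_\infty\,t}{2k}\Big\}.
$$

**Remark 1.** The bound has no term for estimating the slopes and no dependence on leverage or on the covariance of $X$. The dimension enters only through $n-p$. For bounded residuals, accuracy $\varepsilon$ at confidence $1-\alpha$ requires $p+O(\varepsilon^{-2}\log(2/\alpha))$ labels.

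We can also obtain a data-driven interval. Suppose $0\le Y\le1$, and let $\mathcal G$ be the set of affine functions with values in $[0,1]$ on the support of $P_X$. Put

$$
\tau_*^2=\min_{g\in\mathcal G}P(Y-g)^2,\qquad \hat\tau^2=\min_{g\in\mathcal G}\hat P(Y-g)^2 .
$$

If the best linear predictor belongs to $\mathcal G$, then $\tau_*=\tau$. With $t=\log(3/\alpha)$ and $\varepsilon=\sqrt{d/n}$, define

$$
\bar\tau=\hat\tau+\varepsilon+\sqrt{2\{t+d\log(1+1/\varepsilon)\}/k}.
$$

**Corollary 2 (Confidence interval).** *For any calibrated unbiased design satisfying (2.2), the interval*

$$
\hat\theta\pm\big\{\bar\tau\sqrt{2t/k}+t/k\big\}
$$

*covers $\theta$ with probability at least $1-\alpha$. Moreover, $\mathbb E\hat\tau^2\le\tau_*^2$.*

### 2.3. The Ordinary Semi-supervised Setting

Now the labeled units must come from a pool of $N=n+m$ units. Let $P_N$ be the empirical law of the pool, including its unobserved labels, and let $\hat\mu$ be its covariate mean.

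**Theorem 2.** *For $N\ge n\ge p+1$, there is a randomized rule, using only the pool covariates, that gives nonnegative weights summing to one to at most $n$ units and satisfies $\sum_iW_iX_i=\hat\mu$. It has the following properties with $k=(n-p)/10$.*

*(i) For every fixed pool, unbiasedness, (2.2) and (2.3) hold with $P_N$ in place of $P$.*

*(ii) If the pool is an independent sample from $P$, they also hold unconditionally with $P$.*

In case (ii), $\hat\theta-\theta=\hat P\delta_b+b^\top(\hat\mu-\mu)$ for every $b$. The first term obeys the bounds above, and the second is an average of $n+m$ independent variables. These correspond to the two components of the asymptotic variance in Zhang, Brown and Cai (2019).

## 3. Further Improvements – Optimality

### 3.1. Lower Bounds

**Proposition 1.** *Let $n>p\ge1$.*

*(i) If every $P_X$ admits a calibrated unbiased design satisfying (2.2) with a given $k$, then $k\le n-p$.*

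*(ii) There is a $P_X$ with the following property. Take any procedure that requests $n$ labels in the support of $P_X$, possibly adaptively, and any estimator $\tilde\theta$. For $0<t\le n-p$,*

$$
\sup_P\ \mathbb P\Big\{|\tilde\theta-\theta|\ge\frac18\sqrt{\frac t{n-p}}\Big\}\ge\frac14e^{-t}.
$$

*The supremum is over laws with this marginal for which $\mathbb E(Y\mid X)$ is affine and $|Y-\mathbb E(Y\mid X)|\le1$.*

Thus the rate in Corollary 1 is minimax up to constants, and assuming a correct linear model would not improve it.

**Remark 2.** With randomly labeled units, no estimator satisfies Corollary 1. Let $X$ be the indicator of an event of probability much smaller than $1/n$, and let $Y=bX$. The residual is zero, yet the sample usually contains no information about $b$.

### 3.2. Improved Procedure

The next result controls the whole Laplace transform and allows unbounded functions.

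**Theorem 3 (Chernoff bound).** *For $n\ge d=p+1$, there is a number $\kappa=\kappa(n,p)$ with*

$$
\kappa\ge\max\Big\{n-d\log\frac{en}{d},\ \ \frac{c\,(n-p)}{\log\{en/(n-p)\}}\Big\} \tag{3.1}
$$

*such that every $P_X$ admits a calibrated unbiased design with*

$$
\mathbb E\exp(\kappa\hat Pf)\le(Pe^f)^\kappa \tag{3.2}
$$

*for every conditional law of $Y$ and every integrable $f$. The same holds in the ordinary setting, with calibration to $\hat\mu$.*

For integer $\kappa$, the mean of $\kappa$ independent observations satisfies (3.2) with equality. In the ideal setting, (2.1) and (3.2) give

$$
\mathbb P(\hat\theta-\theta\ge t)\le\exp\Big[-\kappa\sup_{b\in\mathbb R^p,\ \lambda\ge0}\big\{\lambda t-\log\mathbb Ee^{\lambda\delta_b}\big\}\Big].
$$

A single estimator therefore has the best Cramér exponent among all oracle control-variate estimators based on $\kappa$ observations. The best slope may depend on $t$.

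Inequality (3.2) implies (2.2) with $k=\kappa$, so necessarily $\kappa\le n-p$. If $p=o(n)$, then $\kappa/n\to1$ and the exponent is asymptotically sharp. The interval in Corollary 2 then has expected half-length at most $(\tau_*+o(1))\sqrt{2\log(3/\alpha)/n}$. For $n=500$ and $p=10,50,200$, bound (3.1) gives $\kappa\ge447$, $332$ and $115$.

**Remark 3.** We do not know whether (3.2) can always be achieved with $\kappa=n-p$.

## 4. Applications

### 4.1. Multipurpose Surveys

A survey typically releases one set of weights for many study variables. The design in Theorem 2(i) does not depend on those variables. Corollary 1 therefore holds for $M$ of them simultaneously, with probability at least $1-\alpha$, on taking $t=\log(2M/\alpha)$. Each variable benefits from its own best slope vector.

Because the weights are nonnegative, $\hat F(y)=\sum_iW_i1\{Y_i\le y\}$ is a distribution function. If $F_N$ is the population distribution function, (2.3) gives

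$$
\mathbb E\sup_y|\hat F(y)-F_N(y)|\le C/\sqrt{n-p}.
$$

### 4.2. Monte Carlo Integration

**Corollary 3.** *Let $Q$ be a probability measure on a standard Borel space, let $h_1,\dots,h_p\in L_1(Q)$, and let $\mathcal A$ be a countable class of measurable sets of VC dimension $v\ge1$. For $0<\varepsilon<1$, there is a probability measure $\hat Q$ with at most $p+Cv/\varepsilon^2$ atoms such that*

$$
\hat Qh_j=Qh_j\quad(j\le p),\qquad \sup_{A\in\mathcal A}|\hat Q(A)-Q(A)|\le\varepsilon .
$$

To see this, apply Theorem 1 with $Y\sim Q$ and $X=(h_j(Y))_{j\le p}$. Use $J(\mathcal A)\le C\sqrt v$ (van der Vaart and Wellner, 1996, Theorem 2.6.4), and select a realization whose error is at most the expected error.

The node counts in the Richter–Tchakaloff theorem and the $\varepsilon$-approximation theorem therefore add. Averaging independent exact rules would multiply them.

## 5. Proofs of the Main Results

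### 5.1. Lemmas for a Finite Population

Fix $X_1,\dots,X_N$ and write $\vec X_j=(1,X_j^\top)^\top$. Let $w^0=(1/N,\dots,1/N)$ and

$$
K=\Big\{w\in\mathbb R_+^N:\ \sum_jw_j\vec X_j=\sum_jw_j^0\vec X_j\Big\}.
$$

For $w\in K$, define

$$
V(w)=\Big\{u:\ \operatorname{supp}u\subset\operatorname{supp}w,\ \sum_ju_j\vec X_j=0\Big\},\qquad s(w)=\dim V(w).
$$

The function $s$ is lower semicontinuous, and $|\operatorname{supp}w|\le s(w)+d$. In particular,

$$
s(w)<n-p\quad\Longrightarrow\quad|\operatorname{supp}w|\le n. \tag{5.1}
$$

**Lemma 1.** *Let $S\subset\mathbb R^N$ be nonempty and compact, and let $M:\mathbb R^N\to(0,\infty)$. Suppose that for every finite family $g_l\in\mathbb R^N$, $\omega_l>0$, some $z\in S$ satisfies*

$$
\sum_l\omega_le^{\langle z,g_l\rangle}\le\sum_l\omega_lM(g_l).
$$

*Then some random $Z\in S$ satisfies $\mathbb Ee^{\langle Z,g\rangle}\le M(g)$ for all $g$.*

*Proof.* Fix finitely many $g_l$, and take the convex hull of the vectors $(e^{\langle z,g_l\rangle}-M(g_l))_l$, $z\in S$. If it missed the nonpositive orthant, strict separation would give nonnegative weights contradicting the hypothesis. Hence some law on $S$ satisfies any given finite set of the inequalities. Each inequality defines a weakly closed set of laws, so compactness finishes the proof. ∎

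The main step nearly halves $s(w)$, at a cost that does not depend on $N$ or $p$.

**Lemma 2 (Halving).** *For $w\in K$ and $r>0$, there is a random $W\in K$ with $\mathbb EW=w$ and $|W_j-w_j|\le w_j$ for all $j$, such that*

$$
s(W)\le\frac{s(w)+r+3}{2},\qquad \mathbb Ee^{\langle W-w,g\rangle}\le\exp\Big(\frac1{2r}\sum_jw_jg_j^2\Big)\quad\text{for all } g. \tag{5.2}
$$

*Proof.* Give $V(w)$ the inner product $(u,h)_w=\sum_{w_j>0}u_jh_j/w_j$, and let

$$
D=\{u\in V(w):|u_j|\le w_j\text{ for all }j\}.
$$

For $u\in D$ we have $w\pm u\in K$ and $\|u\|_w\le1$. We apply Lemma 1 to the compact set $S=\{u\in D:2s(w+u)\le s(w)+r+3\}$.

Fix $(g_l,\omega_l)$ and put $q_l=\sum_jw_jg_{lj}^2$. Terms with $q_l=0$ contribute equally to both sides of the required inequality. We may therefore assume that the family is nonempty and all $q_l>0$; the argument will also show that $S\ne\emptyset$. Define

$$
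\Phi(u)=\sum_l\omega_l\exp\Big\{\langle u,g_l\rangle+\frac{q_l}{2r}\big(1-\|u\|_w^2\big)\Big\}.
$$

Let $u$ minimize $\max\{\Phi(u),\Phi(-u)\}$ over $D$. For both signs,

$$
\sum_l\omega_le^{\pm\langle u,g_l\rangle}\le\Phi(\pm u)\le\Phi(0)=\sum_l\omega_le^{q_l/(2r)}.
$$

It remains to show that one of $\pm u$ lies in $S$.

Let $E_0=V(w+u)\cap V(w-u)$. Its elements are supported on $\{j:|u_j|<w_j\}$, so small moves from $u$ along $E_0$ stay in $D$. We claim that $\dim E_0\le r+3$.

Suppose not. Let $E$ be the subspace of $E_0$ annihilated by $(u,\cdot)_w$ and by the differentials of $\Phi$ at $u$ and $-u$. Then $\dim E>r$. For $h\in E$, both functions $t\mapsto\Phi(\pm(u+th))$ have zero derivative at $0$. Their second derivatives there are

$$
A_\pm(h)=\sum_l\omega_l^\pm\big\{\langle h,g_l\rangle^2-q_l\|h\|_w^2/r\big\},
$$

where $\omega_l^\pm>0$ are the summands of $\Phi(\pm u)$. The functional $h\mapsto\langle h,g_l\rangle$ has squared norm at most $q_l$. The traces on $E$ therefore satisfy

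$$
\operatorname{tr}A_\pm\le\sum_l\omega_l^\pm q_l\,(1-\dim E/r)<0 .
$$

Choose an orthonormal basis $(h_i)$ of $E$ that diagonalizes $A_+$, and let $h=\sum_i\epsilon_ih_i$ with independent random signs. Then $A_+(h)=\operatorname{tr}A_+$ always, and $\mathbb EA_-(h)=\operatorname{tr}A_-$. Some choice of signs makes both forms negative. A small move along this $h$ lowers both $\Phi(u)$ and $\Phi(-u)$, contradicting minimality. This proves the claim.

Both $V(w+u)$ and $V(w-u)$ lie in $V(w)$, so

$$
s(w+u)+s(w-u)\le s(w)+\dim E_0\le s(w)+r+3 .
$$

One of $\pm u$ is thus in $S$, and Lemma 1 gives (5.2). The exponential bound is an equality at $g=0$, and comparing gradients there gives $\mathbb EW=w$. ∎

For $y\ge d$, let $H_d(y)=y-d-d\log(y/d)=\int_d^y(1-d/x)\,dx$.

**Lemma 3 (Rounding with decreasing caps).** *Let $\ell>d$ be an integer and $0<\kappa\le\min\{N,H_d(\ell)\}$. There is a random $W\in K$ with $\mathbb EW=w^0$ and at most $\ell$ nonzero entries such that*

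$$
\mathbb Ee^{\kappa\langle W,g\rangle}\le\prod_{j=1}^N\Big\{1+\frac\kappa N(e^{g_j}-1)\Big\}\quad\text{for all } g. \tag{5.3}
$$

*Proof.* Choose $d'\in(d,d+1)$ so close to $d$ that $H_{d'}(\ell+1)>\kappa$. We apply Lemma 1 to $S=\{z\in\kappa K:|\operatorname{supp}z|\le\ell\}$. Fix $(g_l,\omega_l)$. By continuity and compactness, we may assume that all $g_{lj}\ne0$.

For $0\le z\le a\le1$ and $a>0$, set

$$
\psi(z,a,g)=\{1+(z/a)(e^g-1)\}^a .
$$

This is nondecreasing in $a$, because $\log(1+y)\ge y/(1+y)$ for $y>-1$. It equals $e^{zg}$ when $z\in\{0,a\}$, so $\psi\ge e^{zg}$ throughout. For $g\ne0$,

$$
\gamma:=\partial_z\log\psi\ne0,\qquad \partial_z^2\log\psi=-\gamma^2/a .
$$

For vectors $z\le a$, let $\Psi(z,a)=\sum_l\omega_l\prod_j\psi(z_j,a_j,g_{lj})$.

*The rounding.* Start from $z_j=\kappa/N$ and $a_j=1$. Call $j$ *free* if $0<z_j<a_j$, and *frozen* otherwise. Frozen coordinates are never changed. While the number $\nu$ of free coordinates exceeds $d$, put $\bar a=1-d'/\nu$ and do one of the following.

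1. If a free coordinate has $z_j\ge\bar a$, freeze it by lowering $a_j$ to $z_j$.
2. Otherwise, lower all free caps to $\bar a$. Then minimize $\Psi$ over the free coordinates, subject to $z\in\kappa K$ and $z\le a$.

As $\nu$ decreases so does $\bar a$. Hence no cap is ever raised, and $\Psi$ never increases.

Step 2 freezes at least one coordinate. If it did not, the Hessian at the minimizer would be positive semidefinite on a subspace of dimension at least $\nu-d$. On the free coordinates, this Hessian is

$$
h\mapsto\sum_l\omega_l'\Big\{\Big(\sum_j\gamma_{lj}h_j\Big)^2-\frac1{\bar a}\sum_j\gamma_{lj}^2h_j^2\Big\},\qquad\omega_l'>0 .
$$

Rescale $h_j$ by $(\sum_l\omega_l'\gamma_{lj}^2)^{1/2}$. The matrix becomes $R-I/\bar a$, where $R$ is positive semidefinite with unit diagonal. At least $\nu-d$ eigenvalues of $R$ would then be at least $1/\bar a$. This gives $\nu=\operatorname{tr}R\ge(\nu-d)/\bar a>\nu$, a contradiction. So the procedure terminates.

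*The support size.* Let the final support have size $L$. List its coordinates in reverse order of freezing, placing first those still free, of which there are at most $d$. For $i>d$, the $i$th coordinate was frozen in a step with $\nu\ge i$, so its value is at least $1-d'/i$. If $L\ge\ell+1$, then

$$
\kappa=\sum_jz_j\ge\sum_{i=1}^L(1-d'/i)_+\ge H_{d'}(\ell+1)>\kappa,
$$

which is impossible. Hence $z\in S$.

Finally, $\sum_l\omega_le^{\langle z,g_l\rangle}\le\Psi(z,a)$, and this is at most the initial value of $\Psi$. Lemma 1 gives (5.3). Comparing gradients at zero gives the mean. ∎

The laws in these lemmas can be chosen measurably in $w$ and the covariates. The admissible laws form a Borel set with nonempty compact sections, and every such set has a Borel selector (Kechris, 1995, Theorem 18.18).

### 5.2. Proofs for the Ordinary Setting

**Proof of Theorem 2.** For $\rho>0$ and $y<1/\rho$, put

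$$
T_\rho(y)=y+\frac{\rho y^2}{1-\rho y_+}.
$$

Call a random probability measure $Q'$ a *$\rho$-sample* from $Q$ if

$$
\mathbb E(e^{Q'g}\mid Q)\le\exp\{QT_\rho(g)\}\quad\text{whenever }\sup g<1/\rho .
$$

This property persists when $\rho$ is increased. If $\hat P$ is a $1/(2k)$-sample from $P$, then (2.2) holds.

*Composition.* A $\rho'$-sample from a $\rho$-sample is a $(\rho+\rho')$-sample. To check this, first replace by zero all values of $g$ below $-1/(\rho+\rho')$. That raises $g$ and lowers $T_{\rho+\rho'}(g)$. It then suffices to show

$$
T_\rho(T_{\rho'}(y))\le T_{\rho+\rho'}(y)\qquad\text{for }-1\le(\rho+\rho')y<1 .
$$

For $y\ge0$ this is an equality, since $T_\rho(y)=y/(1-\rho y)$. For $y<0$ it follows from $y\le T_{\rho'}(y)\le0$.

*The case $n-p\le9$.* Write $w^0$ as the mean of a random vertex $W$ of $K$. Then $s(W)=0$. By Jensen's inequality,

$$
\mathbb Ee^{\langle W,g\rangle}\le P_Ne^g\le\exp\{P_N(e^g-1)\}.
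$$

Since $e^y-1\le T_{1/2}(y)$ for $y<2$, this is a $1/2$-sample, and $1/2\le 9/\{2(n-p)\}$. The expected supremum in (2.3) is at most $2P_NF$, which is sufficient.

*The case $n-p\ge10$.* Put $A=n-p-3$ and $r_j=(\sqrt2-1)A2^{j/2}$. Choose $L$ with $2^{L/2}>N/A$. Starting from $w^0$, apply Lemma 2 successively with $r_L,r_{L-1},\dots,r_1$. The final weights have mean $w^0$ and satisfy

$$
s(W)-3\le2^{-L}N+\sum_{j=1}^L2^{-j}r_j=2^{-L}N+A(1-2^{-L/2})<A .
$$

By (5.1), at most $n$ weights are nonzero. The step with parameter $r_j$ is a $1/(2r_j)$-sample, and

$$
\sum_j\frac1{r_j}\le\frac{(1+\sqrt2)^2}{A}\le\frac9{n-p}.
$$

In both cases, $W$ is therefore a $9/\{2(n-p)\}$-sample from $P_N$. This proves (2.2) in part (i).

For (2.3), condition on the weights $w$ before the step with parameter $r_j$. By (5.2), the increment is a sub-Gaussian process in $f$ for the metric $r_j^{-1/2}\|\cdot\|_{w,2}$. Dudley's inequality bounds its expected supremum by $CJ(\mathcal F)\|F\|_{w,2}\,r_j^{-1/2}$ (van der Vaart and Wellner, 1996, Corollary 2.2.8). Now sum over the steps, using $\mathbb E\|F\|_{w,2}\le\|F\|_{P_N,2}$ and $\sum_jr_j^{-1/2}\le C(n-p)^{-1/2}$.

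*Part (ii).* Independence gives

$$
\mathbb Ee^{P_Ng}\le\exp\{NP(e^{g/N}-1)\}\le\exp\{PT_{1/(2N)}(g)\}.
$$

Since $N\ge n-p$, composition shows that $\hat P$ is a $10/\{2(n-p)\}$-sample from $P$. Inequality (2.3) follows from part (i) and the bound

$$
\mathbb E\sup_{f\in\mathcal F}|P_Nf-Pf|\le CJ(\mathcal F)\|F\|_{P,2}/\sqrt N
$$

(van der Vaart and Wellner, 1996, Theorem 2.14.1). ∎

**Proof of Theorem 3 in the ordinary setting.** It suffices to find weights with at most $n$ nonzero entries that satisfy (5.3). Indeed, averaging (5.3) over the pool gives

$$
\mathbb Ee^{\kappa\hat Pf}\le\Big\{1+\frac\kappa N(Pe^f-1)\Big\}^N\le\exp\{\kappa(Pe^f-1)\}.
$$

Applying this to $f-\log Pe^f$ yields (3.2). For $n>d$, Lemma 3 with $\ell=n$ gives the first bound in (3.1). For $n=d$ that bound is zero.

We turn to the second bound. If $n-p\le9$, a random vertex satisfies (3.2) with $\kappa=1$ by Jensen's inequality.

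Let $n-p\ge10$. Since $H_d(4n)\ge(3-\log4)n>n$, Lemma 3 provides weights $w$ satisfying (5.3) with $\kappa=n$ and $s(w)\le4n$. We show how to halve $\kappa$.

Apply Lemma 2 to $w$ with $r=2\kappa$. Write $g/2=v+v'$, where $v$ is $g/2$ clipped coordinatewise to $[-2,2]$. Use (5.2) for $v$, and $|W_j-w_j|\le w_j$ for $v'$. This gives

$$
\log\mathbb E\big(e^{(\kappa/2)\langle W,g\rangle}\mid w\big)\le\kappa\sum_jw_j\Big(\frac{g_j}2+\frac{v_j^2}4+|v_j'|\Big)\le\kappa\sum_jw_j\log\frac{1+e^{g_j}}2 .
$$

The last step uses $\log\cosh y\ge y^2/4$ for $|y|\le2$, and $\log\cosh y\ge|y|-1$ for all $y$. Applying (5.3) for $w$ to the vector with entries $\log\{(1+e^{g_j})/2\}$ shows that $W$ satisfies (5.3) with $\kappa/2$. Moreover,

$$
\frac{s(W)-3}{\kappa/2}\le\frac{s(w)-3}{\kappa}+2 .
$$

After $L$ such steps, $\kappa=n2^{-L}$ and $s\le3+\kappa(4+2L)$. Take the smallest $L$ with $n2^{-L}(4+2L)\le(n-p)/2$. Then $s<n-p$, so (5.1) applies. Minimality gives $\kappa>(n-p)/\{8(L+1)\}$ and $L\le C\log\{en/(n-p)\}$. ∎

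### 5.3. Proofs for the Ideal Setting

**Proof of Theorem 1 and the rest of Theorem 3.** Represent $Y$ as a measurable function of $(X,U)$, with $U$ uniform on $[0,1]$ and independent of $X$. Regard $P$ as the law of $(X,U)$.

Apply the ordinary design to an independent pool of size $N$, padding with zero weights to get $n$ units. Call the resulting random measure $\hat P^{(N)}$. Selection uses only covariates, so the selected $U_i$ are independent uniforms, independent of $(X_i,W_i)_{i\le n}$.

Embed $\mathbb R^p$ in its one-point compactification. Along a subsequence, $(X_i,W_i)_{i\le n}$ converges in law, and the limit depends only on $P_X$ and $n$. Attach independent uniforms to the limit to obtain $\hat P$.

For continuous $f$ on the compactified space, $\hat P^{(N)}f\Rightarrow\hat Pf$. Hence $\mathbb E\hat P=P$. In particular, points outside the support of $P_X$ have zero weight and may be replaced by a fixed support point.

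For integrable $f$ and $f'$, we have $\mathbb E|\hat P^{(N)}(f-f')|\le P|f-f'|$, and likewise for $\hat P$. Continuous functions are dense in $L_1(P)$, so joint convergence in law extends to every finite family of integrable functions.

Taking the coordinates of $X$ and using $\hat\mu\to\mu$ proves calibration. Inequalities (2.2) and (3.2) pass to the limit by Fatou's lemma. So does (2.3) for finite subclasses, and monotone convergence extends it to countable classes. ∎

**Proof of Corollary 2.** In the supremum norm on the support of $P_X$, the class $\mathcal G$ is a ball of radius $1/2$ in a space of dimension at most $d$. It has an $\varepsilon$-net of size at most $(1+1/\varepsilon)^d$.

For each $g$ in the net, let $f=(Y-g)^2$, so that $Pf^2\le Pf$. Apply (2.4) to $-f$, with $B=0$ and level $t'=t+d\log(1+1/\varepsilon)$. With probability at least $1-e^{-t}$, all net points satisfy

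$$
Pf-\hat Pf\le\sqrt{2t'Pf/k},\qquad\text{and hence}\qquad \sqrt{Pf}\le\sqrt{\hat Pf}+\sqrt{2t'/k}.
$$

Taking the net point nearest the empirical minimizer gives $\tau_*\le\bar\tau$.

The slope $b$ of the population minimizer has $\tau_b\le\tau_*$ and $|\delta_b|\le2$. Applying (2.4) to $\pm\delta_b$ and taking a union bound gives coverage $1-3e^{-t}$. Unbiasedness at the population minimizer gives $\mathbb E\hat\tau^2\le\tau_*^2$. ∎

### 5.4. Proof of Proposition 1

Let $X$ equal each coordinate vector $e_j$ with probability $\epsilon$, and equal $0$ otherwise.

(i) A calibrated unbiased design must include every $e_j$. It therefore places total weight $1-p\epsilon$ on at most $n-p$ observations at $0$. If $Y$ is a random sign independent of $X$, then

$$
\operatorname{Var}(\hat\theta)=\mathbb E\sum_iW_i^2\ge\frac{(1-p\epsilon)^2}{n-p}.
$$

Letting $\lambda\to0$ in (2.2) bounds this variance by $1/k$. Now let $\epsilon\to0$.

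(ii) Take $\epsilon=1/(2p)$ and $\eta=\frac14\sqrt{t/(n-p)}$. Draw a uniform sign $\sigma$ and independent $\gamma_j\sim N(0,L^2)$. Let $Y=\gamma_j$ at $e_j$, and let $Y\sim\operatorname{Bernoulli}(1/2+\sigma\eta)$ at $0$. Every such law belongs to the stated class, and

$$
\theta=\frac14+\frac{\sigma\eta}2+\frac1{2p}\sum_j\gamma_j .
$$

Call $\{|\tilde\theta-\theta|<\eta/2\}$ a success, and let $G$ be the event that the procedure visits every $e_j$. Off $G$, some $\gamma_j$ retains its prior law given the data. Thus $\mathbb P(\text{success},G^c)\to0$ as $L\to\infty$.

On $G$, at most $n-p$ labels at $0$ are used. Given $\gamma$ and $n-p$ Bernoulli labels, we can therefore simulate the procedure and decide whether $G$ occurs. On $G$, guess $\sigma$ by the sign of $\tilde\theta-\frac14-\frac1{2p}\sum_j\gamma_j$, and otherwise guess arbitrarily. Success on $G$ makes this guess correct.

The Kullback–Leibler divergence between the two Bernoulli laws is at most $16\eta^2$. The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) then shows that every such test errs with probability at least

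$$
\tfrac14\exp\{-16(n-p)\eta^2\}=\tfrac14e^{-t}.
$$

The average failure probability is therefore at least $\frac14e^{-t}-o(1)$ as $L\to\infty$, which proves the claim. ∎
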